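# WHICH ELLIPSOIDS CAN THE ELLIPSOID METHOD REACH?

Claude

*Autonomous unpublished manuscript*

Let $X$ be a full-dimensional polytope in $R^n$. Allow any step that replaces the current ellipsoid by one containing its intersection with a half-space containing $X$. We show that the ellipsoids that can be approached from every starting ellipsoid are exactly those with a short barycentric certificate. The unique smallest of them is the John ellipsoid of $X$ dilated by $n$. It follows that the classical deepest-cut method, with shallow cuts allowed, in exact arithmetic and from a sufficiently large ball, converges to this ellipsoid. With two-sided cuts the volume bound holds with $\sqrt n$ in place of $n$, and is then sharp for centrally symmetric $X$.

*Key words.* Ellipsoid method, John ellipsoid, dual variables, shallow cuts.

**1. Introduction.** The ellipsoid method of Yudin and Nemirovsky [20], which Khachian [12] applied to linear programming, stores one ellipsoid and improves it using one inequality at a time. Many rules for the improvement have been proposed; see [3]. Our subject is what can be achieved by any rule at all.

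Throughout, $n\ge2$ and
$$X=\{x\in R^n: A^Tx\le u\} \tag{1}$$
is bounded and has an interior point. The columns $a_1,\dots,a_m$ of $A$ are nonzero, and $H_j$ is the half-space $a_j^Tx\le u_j$. An ellipsoid is a set
$$E=\{x:(x-y)^TB^{-1}(x-y)\le1\} \tag{2}$$
with $B$ symmetric positive definite. We call the passage from $E$ to an ellipsoid $E'$ a *valid step* if $E'\supseteq E\cap H$ for some half-space $H\supseteq X$. This covers central, deep, shallow and surrogate cuts, and the enlargements that absorb rounding errors. It also covers steps that lose volume reduction now in order to gain later.

Burrell and Todd [4] observed that a chain of valid steps is a proof that the last ellipsoid contains $X$, but an inconveniently long one. They obtained short proofs by remembering lower bounds $l_j$ on $a_j^Tx$ over $X$ and working with the ellipsoids
$$E(D,l)=\Big\{x:\sum_j d_j(u_j-a_j^Tx)(a_j^Tx-l_j)\ge0\Big\},\qquad d_j\ge0. \tag{3}$$
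Their observation suggests a question that we have not found in the literature: *which containments have a proof by valid steps in the first place?* To exclude information supplied by the starting ellipsoid, call $E$ *attainable* if, for every ellipsoid $E_0\supseteq X$ and every $\epsilon>0$, finitely many valid steps lead from $E_0$ to $(1+\epsilon)E$. Dilations are always about the center.

We will show that $E$ is attainable exactly when there is a way to write $x$ as an affine combination of $m$ fixed points of $E$, the $j$th weight being a nonnegative multiple of the $j$th slack. Thus a chain of any length, produced by any rule from a large enough ball, can be replaced by $m$ points and $m$ numbers.

Let $J$ be the John ellipsoid of $X$, the ellipsoid of largest volume contained in it. We show that $nJ$ is the unique attainable ellipsoid of least volume. John's factor $n$ is needed for containment only in the worst case, but the ellipsoid method must pay it on every polytope. Moreover, the classical deepest-cut method converges to $nJ$ from any attainable start. The ellipsoids (3) escape this bound, and we measure how much can be gained by using two-sided cuts or several cuts at once.

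The closest earlier results concern particular update rules. Dual solutions are extracted from runs of the method and its variants in [4], [5], [14] and [16]. The shallow-cut analysis in [10] drives $E$ toward an ellipsoid with $n^{-1}E\subseteq X\subseteq E$, and Goffin [9] showed that the deepest-cut iterates converge to a set of ellipsoids. These inclusions alone leave the volume of $n^{-1}E$ undetermined within a factor $n^n$. For centrally symmetric $X$ and two-sided cuts, Todd and Yıldırım [19] identified the method, in the form (3), with Khachiyan's algorithm for minimum-volume ellipsoids.

Certificates like ours arise from linear decision rules in Zhen et al. [21], and Mittal and Hanasusanto [15] proved that this approach never gives a smaller volume than $nJ$. The inequality in Theorem 4.3, as a statement about certificates, is essentially theirs. What is new is that these certificates capture precisely the power of the ellipsoid method. Our main tool is a version of Poncelet's porism. For concentric ellipsoids such porisms are given by Gibson, Saldanha and Tomei [8], and Drozdov [6] uses a related trace argument for a simplex between two spheres.

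In §2 we define the certificates. §3 shows that valid steps preserve them, and §4 proves the converse and finds the smallest attainable ellipsoid. The classical algorithm is treated in §5. In §6 we discuss two-sided and multiple cuts, with one proof deferred to the Appendix.

Our notation is as follows. Coordinates in $R^{n+1}$ are numbered from 0, and $\hat x=(1,x)$. For a convex body $C$, $\hat C=\{t\hat x:t\ge0,\ x\in C\}$. We write $s_j=(u_j,-a_j)$ and $s_j(x)=s_j^T\hat x=u_j-a_j^Tx$. Since $X$ is bounded and has an interior point, $\hat X=\{v:s_j^Tv\ge0\text{ for all }j\}$. The cone over the unit ball is $L$; it is self-dual, and $v^TKv\ge0$ defines $L\cup-L$, where $K=\operatorname{diag}(1,-1,\dots,-1)$. Convergence of ellipsoids means convergence of $y$ and $B$.

**2. Barycentric certificates.** A *certificate* for $E$ consists of numbers $\mu_j\ge0$ and points $p_j\in E$ such that
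$$\sum_j\mu_js_j(x)=1,\qquad \sum_j\mu_js_j(x)\,p_j=x\qquad\text{for all }x\in R^n. \tag{4}$$
If one exists we say that $E$ is *certified*. For $x\in X$ the weights in (4) are nonnegative, so $X\subseteq E$. With $v_j=\mu_j\hat p_j$, the definition becomes
$$\sum_jv_js_j^T=I,\qquad v_j\in\hat E. \tag{5}$$
This is a second-order cone feasibility problem, whereas deciding whether $X\subseteq E$ is co-NP-complete [7].

A certificate supplies dual variables for every linear function. Let $\zeta$ be the minimum of $c^Tx$ over $E$, and put $\lambda_j=\mu_j(c^Tp_j-\zeta)\ge0$. Then $\sum\lambda_js_j(x)=c^Tx-\zeta$, so $A\lambda=-c$ and $-u^T\lambda=\zeta$.

Fix $x^0$ in the interior of $X$. If $Z=\sum v_js_j^T$ with $v_j=\mu_j\hat p_j\in\hat E$, the first coordinate of $Z\hat x^0$ is $\sum\mu_js_j(x^0)$, which bounds every $\mu_j$. Hence these matrices $Z$ form a closed convex cone. For the same reason, an ellipsoid that is a limit of certified ellipsoids is certified.

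**PROPOSITION 2.1.** *$E$ is certified if and only if $\operatorname{tr}W\ge0$ for every square matrix $W$ with $W\hat E\subseteq\hat X$.*

PROOF. If (5) holds and $W\hat E\subseteq \hat X$, then $\operatorname{tr}W=\sum s_j^TWv_j\ge0$. If (5) has no solution, separate $I$ from the closed cone above. This gives $W$ with $\operatorname{tr}W<0$ and $s_j^TWv\ge0$ for all $j$ and all $v\in\hat E$. The latter says that $W\hat E\subseteq\hat X$. ■

For example, let $X$ be the cube $[-1,1]^n$ and $E=\{x:\sum x_i^2/\rho_i^2\le1\}$ with $\rho_i>0$. Then $E\supseteq X$ exactly when $\sum\rho_i^{-2}\le1$, but $E$ is certified exactly when
$$\sum\rho_i^{-1}\le1. \tag{6}$$
For necessity take $W=\operatorname{diag}(1,-1/\rho_1,\dots,-1/\rho_n)$. For sufficiency we may shrink $E$ until (6) is an equation, and then give the constraint $\pm x_i\le1$ the multiplier $1/(2\rho_i)$ and the point $\mp\rho_ie_i$.

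**PROPOSITION 2.2.** *Suppose that for every ellipsoid $F$ in the interior of $X$ there is a simplex $\Delta$ with $F\subseteq\Delta\subseteq E$. Then $E$ is certified.*

PROOF. Let $W\hat E\subseteq\hat X$; we show that $\operatorname{tr}W\ge0$. After adding a small positive multiple of $\hat x^0e_0^T$, we may assume that $W\hat x$ is interior to $\hat X$ for all $x\in E$. This property is open, so we may also assume that $W$ is nonsingular. Then $W\hat E=\hat F$ for an ellipsoid $F$ in the interior of $X$.

Let $\Delta$ have vertices $p_0,\dots,p_n$ and barycentric coordinates $f_i^T\hat x$. Then $\sum\hat p_if_i^T=I$. Each $f_i$ is nonnegative on $\hat F$, and $W\hat p_i\in\hat F$. Hence $\operatorname{tr}W=\sum f_i^TW\hat p_i\ge0$. ■

In particular, any ellipsoid containing a simplex that contains $X$ is certified. So if $X$ lies in a ball of radius $R$, the concentric ball of radius $nR$ is certified.

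**3. The effect of a valid step.** We now show that a certified ellipsoid contains a simplex around each inscribed ellipsoid, and that this simplex can be turned so as to avoid any given cut.

**PROPOSITION 3.1.** *Let $E$ be certified, let $F$ be an ellipsoid in the interior of $X$, and let $H\supseteq F$ be a half-space. Then there is a simplex $\Delta$ with $F\subseteq\Delta\subseteq E\cap H$.*

PROOF. We first put the two cones in a normal form. Let $Q_E$ be the symmetric matrix with $\hat x^TQ_E\hat x=1-(x-y)^TB^{-1}(x-y)$, and define $Q_F$ similarly. Each has one positive and $n$ negative eigenvalues. By the self-duality of $L$, $Q_E$ maps $\hat E$ onto its dual cone, and likewise for $F$.

Since $F$ is interior to $E$, the matrix $Q_F^{-1}Q_E$ maps $\hat E\setminus\{0\}$ into the interior of $\hat F$. It therefore induces a continuous map of $E$ into the interior of $F$. By Brouwer's theorem there is $w$ interior to $\hat F$ with $Q_Ew$ a positive multiple of $Q_Fw$. The two forms are positive at $w$ and have the same orthogonal complement to $w$. On this complement both are negative definite, so they can be diagonalized together. Thus in a suitable basis of $R^{n+1}$, which we use from now on,
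$$\hat F=L,\qquad \hat E=N^{-1}L,\qquad N=\operatorname{diag}(1,\nu_1,\dots,\nu_n),\quad \nu_i>0.$$

The matrix $KN$ maps $\hat E$ onto $\hat F\subseteq\hat X$. The trace does not depend on the basis, so Proposition 2.1 gives $\sum\nu_i\le1$. Increase $\nu_1$ until $\sum\nu_i=1$. We now have $\operatorname{tr}KN=0$ and $N^{-1}L\subseteq\hat E$.

Next shrink $H$ by translation until its boundary touches $F$. It then corresponds to an inequality $h^Tv\ge0$ with $h$ a nonzero boundary point of $L$, so that $h^TKh=0$. Let $w_0$ be the unit vector along $N^{-1/2}h$. Then $w_0^TKNw_0=0$.

A quadratic form of trace zero vanishes at some unit vector, and its restriction to the orthogonal complement of such a vector again has trace zero. Hence $w_0$ extends to an orthonormal basis $w_0,\dots,w_n$ with $w_i^TKNw_i=0$ for all $i$. (This is the device behind the rank-one decomposition of Sturm and Zhang [18].) Put $h_i=N^{1/2}w_i$. Then $h_i^TKh_i=0$, and after changing signs we have $h_i\in L$. The $h_i$ form a basis, $h_0$ is a positive multiple of $h$, and
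$$\sum_{i=0}^n h_ih_i^T=N.$$

Consider the simplicial cone $\{v:h_i^Tv\ge0\text{ for all }i\}$. It contains $L=\hat F$ by self-duality, and it satisfies $h^Tv\ge0$. For each of its points, $Nv=\sum(h_i^Tv)h_i\in L$, so it lies in $\hat E$. It is therefore the cone over the required simplex. ■

Suppose now that $E$ is certified and $E'\supseteq E\cap H$ with $H\supseteq X$. For every $F$ the simplex of Proposition 3.1 lies in $E'$, and Proposition 2.2 applies. We have proved

**THEOREM 3.2.** *A valid step from a certified ellipsoid leads to a certified ellipsoid.* ■

**4. The attainable ellipsoids.** We turn to the converse, and then to the smallest ellipsoid that can be reached.

4.1. *From a certificate to a chain of steps.* Let $E$ be certified. Choose affine coordinates in which $E$ is the unit ball, and put $\kappa=\sum\mu_j\|a_j\|$. (If $X$ contains a translate of $\omega^{-1}E$, evaluating (4) at its center gives $\kappa\le\omega$.)

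**PROPOSITION 4.1.** *Let $E_0\subseteq\rho E$ with $\rho\ge1$, and let $0<\epsilon<1$. Then $(1+\epsilon)E$ can be reached from $E_0$ in at most $2+m\lceil(3\kappa+1)\ln(\rho/\epsilon)\rceil$ valid steps, using only the half-spaces $H_j$.*

PROOF. For a square matrix $M$ let $S(M)=\{x:M\hat x\in L\}$. Since $L$ is a convex cone,
$$S(M)\cap H_j\subseteq S(M+vs_j^T)\qquad\text{for all }v\in L. \tag{7}$$
First enlarge $E_0$ to $\rho E=S(\operatorname{diag}(\rho,1,\dots,1))$. Then proceed in sweeps. At the start of a sweep,
$$M=\operatorname{diag}(\rho-1+\theta,\theta,\dots,\theta),$$
with $\theta=1$ initially, and $S(M)$ is the ball of radius $1+(\rho-1)/\theta$. The sweep adds $tv_js_j^T$ to $M$ for $j=1,\dots,m$ in turn, where $t=\theta/(3\kappa)$. By (5) its total effect is to add $tI$, so $\theta$ is multiplied by $1+1/(3\kappa)$. After $\lceil(3\kappa+1)\ln(\rho/\epsilon)\rceil$ sweeps the radius is at most $1+\epsilon$, and one enlargement finishes the chain.

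By (7), every intermediate set $S(M)$ contains $X$, and the steps are valid provided that these sets are ellipsoids. After $i$ additions in a sweep we have, for $d\in R^n$,
$$M(0,d)=(0,\theta d)-t\sum_{j\le i}\mu_j(a_j^Td)(1,p_j).$$
The first coordinate has absolute value at most $\theta\|d\|/3$, and the remaining vector has norm at least $2\theta\|d\|/3$. So $(M\hat x)^TK(M\hat x)$ is a strictly concave function of $x$. It is nonnegative on $X$, and hence the set $S'$ where it is nonnegative is an ellipsoid.

If $M\hat x=0$ for some $x$, then $S'$ would be the single point $x$. Hence the first coordinate of $M\hat x$ never vanishes on $S'$. It is positive on $X$, and so on all of $S'$. Thus $S(M)=S'$. ■

**THEOREM 4.2.** *The following are equivalent for an ellipsoid $E$.*

*(a) $E$ is attainable.*

*(b) $E$ is certified.*

*(c) Every matrix that maps $\hat E$ into $\hat X$ has nonnegative trace.*

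*(d) For every ellipsoid $F$ in the interior of $X$ there is a simplex $\Delta$ with $F\subseteq\Delta\subseteq E$.*

PROOF. Propositions 2.1, 2.2 and 3.1 give the equivalence of (b), (c) and (d). Proposition 4.1 shows that (b) implies (a). If (a) holds, start from a certified ball. By Theorem 3.2, $(1+\epsilon)E$ is certified for every $\epsilon>0$, and therefore so is $E$. ■

4.2. *The smallest attainable ellipsoid.* We use John's theorem [11], [2] in the following form. Suppose $J$ is the unit ball and all $\|a_j\|=1$. Then there are $d_j\ge0$, positive only when $u_j=1$, with
$$\sum d_ja_j=0,\qquad\sum d_ja_ja_j^T=I,\qquad\text{and hence}\qquad\sum d_j=n. \tag{8}$$

**THEOREM 4.3.** *The ellipsoid $nJ$ is attainable, and every other attainable ellipsoid has strictly larger volume.*

PROOF. In the coordinates of (8), $\mu_j=d_j/n$ and $p_j=-na_j$ satisfy (4). So $nJ$ is certified.

Now let $E$ be certified. Take $E$ to be the unit ball and write $J=\{c+Gw:\|w\|\le1\}$, with $G$ symmetric positive definite. Since $J\subseteq H_j$, we have $s_j(c)\ge\|Ga_j\|$. The linear terms of (4) give $\sum\mu_ja_j=0$ and $\sum\mu_jp_ja_j^T=-I$. Hence
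$$1=\sum\mu_js_j(c)\ge\sum\mu_j\|Ga_j\|\ge-\sum\mu_ja_j^TGp_j=\operatorname{tr}G\ge n(\det G)^{1/n}. \tag{9}$$
Thus $\operatorname{vol}E\ge\operatorname{vol}(nJ)$.

If equality holds, then $G=I/n$, and whenever $\mu_j>0$ we have $s_j(c)=\|a_j\|/n$ and $p_j=-a_j/\|a_j\|$. Therefore
$$c=\sum\mu_js_j(c)p_j=-n^{-1}\sum\mu_ja_j=0,$$
and $E=nJ$. ■

In particular, if $E$ is attainable and $X$ contains a translate of $\rho^{-1}E$, then $\rho\ge n$. This is so even when $X$ is nearly a ball.

**5. The algorithm.** The chain in Proposition 4.1 is built from a certificate for its target. To approach $nJ$ no such knowledge is needed, since the classical method does so unaided. We state that method with one addition, the update of a certificate. The addition has no influence on the ellipsoids and may be omitted.

**Initialization.** Choose a certified ellipsoid $E_0$. If the system includes upper and lower bounds on all variables, the example in §2 with all $\rho_i=n$ gives such an ellipsoid and its certificate, after translation and scaling.

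**Iteration.** Let $\gamma_j=a_j^TBa_j$. Choose $j$ to maximize the depth $(a_j^Ty-u_j)/\gamma_j^{1/2}$, and call the maximum $\alpha$. Do not stop when $y\in X$. Put $z=y-\gamma_j^{-1/2}Ba_j$, and set
$$y'=y+\tau(z-y),\qquad B'=\delta\Big(B-\sigma\frac{Ba_ja_j^TB}{\gamma_j}\Big), \tag{10}$$
where
$$\tau=\frac{1+n\alpha}{n+1},\qquad\sigma=\frac{2(1+n\alpha)}{(n+1)(1+\alpha)},\qquad\delta=\frac{n^2(1-\alpha^2)}{n^2-1}.$$
To update the certificate, set
$$t=\frac{1+n\alpha}{(n-1)(1-\alpha)\gamma_j^{1/2}},\qquad T=I+t\hat zs_j^T,$$
$$v_j'=T^{-1}(v_j+t\hat z),\qquad v_i'=T^{-1}v_i\quad(i\ne j). \tag{11}$$

We have $\alpha<1$ because $X\subseteq E$ has an interior point, and we shall see that $\alpha\ge-1/n$ always. In this range (10) is the least-volume ellipsoid $E'$ containing $E\cap H_j$; see [3].

To check (11), take $E$ to be the unit ball and $s_j(x)=x_1-\alpha$, so that $z=e_1$. Then $1+2t=1/(1-\sigma)$, and completing the square gives
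$$(T\hat x)^TK(T\hat x)=1-\|x\|^2+2t(x_1-\alpha)(1-x_1)=\delta\big[1-(x-y')^T(B')^{-1}(x-y')\big].$$
Since $T\hat z$ is a positive multiple of $\hat z$, it follows that $\hat E'=T^{-1}\hat E$. Thus $v_i'\in\hat E'$ for all $i$, and $\sum v_i's_i^T=T^{-1}T=I$. The update takes $O(mn)$ operations, as $T^{-1}$ is a rank-one modification of $I$.

Let $E_k$ be the $k$th ellipsoid, and let
$$g_k=n^{-1}\ln\big(\operatorname{vol}E_k/\operatorname{vol}(nJ)\big).$$

**THEOREM 5.1.** *If $E_0$ is certified and the arithmetic is exact, then $E_k\to nJ$. Moreover, for $0<\epsilon<1$ there is $k\le1+4n^2g_0+6n^2/\epsilon$ such that*
$$F=\frac{1-\epsilon}{n}E_k\subseteq X\subseteq E_k\qquad\text{and}\qquad\operatorname{vol}F\ge(1-\epsilon)^n\operatorname{vol}J.$$

PROOF. Suppose $E_k$ is certified, so that $g_k\ge0$ by Theorem 4.3. Let $\alpha_k$ be the greatest depth and $\eta_k=1+n\alpha_k$. If $\alpha_k<0$ then $|\alpha_k|E_k\subseteq X$. This ellipsoid has volume at most that of $J$, so $n|\alpha_k|\le e^{-g_k}$. In all cases, therefore,
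$$\eta_k\ge1-e^{-g_k}\ge\frac{g_k}{1+g_k}\ge0. \tag{12}$$
Hence the step is valid, and by induction every $E_k$ is certified.

The logarithm of the volume ratio in (10) is
$$\frac{n+1}2\ln\frac{n(1-\alpha)}{n+1}+\frac{n-1}2\ln\frac{n(1+\alpha)}{n-1}.$$
This vanishes at $\alpha=-1/n$, and its derivative is $-(1+n\alpha)/(1-\alpha^2)\le-(1+n\alpha)$ for $-1/n\le\alpha<1$. Integrating gives
$$g_k-g_{k+1}\ge\eta_k^2/(2n^2). \tag{13}$$

Let $\Phi(g)=g-1/g$. Its derivative is decreasing and is at least $\frac12(1+1/g)^2$. So (12) and (13) give $\Phi(g_k)-\Phi(g_{k+1})\ge1/(4n^2)$ as long as $g_{k+1}>0$. Consequently $g_k\le\epsilon$ for all $k>4n^2(g_0+1/\epsilon)$. From then on, by (13), at most $2n^2/\epsilon$ iterations have $\eta_k>\epsilon$. At an iteration with $\eta_k\le\epsilon$ we have $F\subseteq X$, and the bound on its volume is just $g_k\ge0$.

Finally, the $E_k$ contain $X$ and have bounded volume, so they lie in a compact set of ellipsoids. Every limit point is certified and has the volume of $nJ$, since $g_k\to0$. By Theorem 4.3 it equals $nJ$. ■

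The certificates remain bounded, and each of their limit points is a certificate for $nJ$. By the equality case of (9), the numbers $d_j=n\mu_j$ of such a limit satisfy John's conditions (8), in the normalization used there. In this sense the dual variables generated by the ellipsoid method are those of the largest inscribed ellipsoid problem. We do not propose it as a competitor to interior-point methods for that problem, such as [13].

**6. Discussion.** The hypothesis on $E_0$ cannot be dropped. For the cube, the starting ellipsoid of [4] is the ball of radius $\sqrt n$. It is smaller than $nJ$, and by (6) it is not attainable. The representation (3) is thus more than a way of recording valid steps: it proves containments that no chain of valid steps from a large ball can prove.

To measure the gain, call a step a *slab step* if $E'\supseteq E\cap S$, where $S\supseteq X$ is the region between two parallel hyperplanes. Call it an *$r$-cut step* if $E'$ contains the intersection of $E$ with at most $r$ half-spaces, each containing $X$.

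**THEOREM 6.1.** *Let $E_0\supseteq\sqrt n\,J$.*

*(i) If $E$ is reached from $E_0$ by slab steps, then $\operatorname{vol}E\ge\operatorname{vol}(\sqrt n\,J)$.*

*(ii) If $E$ is reached from $E_0$ by $r$-cut steps, then $\operatorname{vol}E\ge\operatorname{vol}(\sqrt{n\theta}\,J)$, where $\theta=1/(8\ln(650(r+1)))$.*

PROOF. Let $J$ be the unit ball; every ellipsoid in the chain contains it. Put $\theta=1$ in case (i). For an ellipsoid (2), write
$$q(x)=1-(x-y)^TB^{-1}(x-y)=q_0+b^Tx-x^TQx.$$
We show that each step preserves the inequality
$$q_0\ge\theta\operatorname{tr}Q. \tag{14}$$
Since $q_0\le1$ and $Q=B^{-1}$, (14) implies $\det B\ge(n\theta)^n$, which is the assertion.

Inequality (14) holds whenever the ellipsoid supports a random vector with mean zero and covariance $\theta I$, because the expectation of $q$ is then $q_0-\theta\operatorname{tr}Q$. For $E_0$ we may use the uniform distribution on the sphere of radius $\sqrt{n\theta}$.

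Consider a slab step from an ellipsoid $E$ satisfying (14). After a rotation, the slab contains both hyperplanes $x_1=\pm1$. Put $q_\pm=q(\pm e_1)\ge0$. By (14),
$$q_++q_-=2(q_0-Q_{11})\ge2\sum_{i\ge2}Q_{ii}>0.$$
For $i\ge2$, the line $\pm e_1+te_i$ meets the boundary of $E$ at parameters $t_1\le0\le t_2$ with $-t_1t_2=q_\pm/Q_{ii}$. The distribution on $\{t_1,t_2\}$ with mean zero has this number as its variance.

Choose a sign uniformly at random. With probability $2Q_{ii}/(q_++q_-)$ choose the index $i\ge2$, and move from $\pm e_1$ along $e_i$ according to the distribution just described. With the remaining probability stay at $\pm e_1$. The resulting point lies in $E$ and in the slab, and hence in $E'$. It has mean zero and covariance $I$. So $E'$ satisfies (14).

The corresponding argument for (ii) is in the Appendix. ■

Every ellipsoid $E(D,l)$ can be approached by slab steps from any start: add the terms of (3), multiplied by a large constant, to $q$ one at a time. If $X$ is centrally symmetric, we may take the weights (8) with $l_j=-u_j$, and then $E(D,l)=\sqrt n\,J$; compare [19]. Thus (i) is sharp for every centrally symmetric polytope, and for these polytopes no use of slab steps from a large ball gives a smaller volume than the best ellipsoid of Burrell and Todd.

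The order of the bound in (ii) is also sharp in the worst case, for $5\le r\le5^n$. Let $d=\lfloor\log_5r\rfloor$, and split the coordinates into $\lceil n/d\rceil$ blocks of size at most $d$. For each block impose $a^Tx\le1$ for all $a$ in a $\frac12$-net of the unit sphere of that block, with at most $5^d$ points. The resulting $X$ contains the unit ball, and the constraints of a block imply $\|x_{\rm block}\|\le2$. Adding large equal multiples of $4-\|x_{\rm block}\|^2$ to $q$, one block per step, we approach the ball of radius $2\lceil n/d\rceil^{1/2}$.

The limiting dilation of $J$ is therefore $n$ for one inequality at a time, at least $\sqrt n$ for a parallel pair, and at least of order $(n/\log r)^{1/2}$ for $r\ge2$ inequalities. For slab steps we have obtained only a volume bound. We do not know a full description, like Theorem 4.2, of the ellipsoids they can reach.

**Appendix.** We show that an $r$-cut step preserves (14) for the value of $\theta$ in (ii). The use of hypercontractivity follows an idea of Austrin and Håstad [1].

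Rotate so that $Q$ is diagonal, and let $w$ be uniform on $\{-\sqrt\theta,\sqrt\theta\}^n$. Then $w^TQw=\theta\operatorname{tr}Q\le q_0$ for every $w$. Since $E$ contains the unit ball, $\|b\|\le q_0$. Each of the $r$ half-spaces also contains the unit ball, and so contains $\{x:a^Tx\le\|a\|\}$, where $a$ is its outer normal.

Call $w$ *good* if $|a^Tw|\le\|a\|/2$ for each of these normals and also for $a=b$. By Hoeffding's inequality, $w$ fails to be good with probability at most
$$2(r+1)e^{-1/(8\theta)}=1/325.$$

Let $w$ be good, and put $\beta=b^Tw/q_0$, so that $|\beta|\le\frac12$. The roots $t_1,t_2$ of $1+\beta t-t^2$ satisfy $t_1t_2=-1$ and $|t_i|\le2$. Hence $t_iw$ lies in all $r$ half-spaces. Also $q(t_iw)\ge q_0(1+\beta t_i-t_i^2)=0$, so $t_iw\in E'$. Let primes denote the data of $E'$. Averaging $q'(tw)$ over the distribution on $\{t_1,t_2\}$ with mean zero, whose variance is one, we obtain
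$$q_0'\ge w^TQ'w\qquad\text{for every good }w. \tag{15}$$

Now $f=w^TQ'w-\theta\operatorname{tr}Q'$ has mean zero and degree at most two in the signs of $w$. If $f$ is identically zero, (15) gives (14) for $E'$. Otherwise we use Bonami's inequality [17, Chapter 9], which for degree two states that $\mathbf Ef^4\le81(\mathbf Ef^2)^2$. By Hölder's inequality,
$$(\mathbf E|f|)^2\ge(\mathbf Ef^2)^3/\mathbf Ef^4\ge\mathbf Ef^2/81.$$
Since $\mathbf E\max(f,0)=\frac12\mathbf E|f|$, the Cauchy–Schwarz inequality gives $\Pr(f>0)\ge1/324$. Thus some good $w$ has $f>0$, and (15) yields $q_0'\ge\theta\operatorname{tr}Q'$. ■
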